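# Closing the Tunnel: The Cost of Defeating Social Assurance Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Social Assurance Contract publishes endorsements jointly and so forms coalitions that an open letter cannot. How much capacity for retaliation does an opposition need to take this gain back? I start from an opposition that divides one unit of retaliation equally among signers, and let it commit to a different rule without knowing what anyone will tolerate. A publicly drawn pecking order with capacity $\ln\ln(1/\delta)+O(1)$, as $\delta\to0$, confines every contract without transfers to the original open-letter coalition. It succeeds with probability at least $1-\delta$ for every population fixed before the draw. With no initial signers and at least $\ln(1/\delta)$ supporters, this capacity is optimal up to an additive constant. With many initial signers, the extra capacity needed vanishes. Merely keeping coalitions small is cheaper against regret-free contracts than against contracts that publish by lottery.

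(JEL D71, D74, D82, K42)

---

An employer who can discipline only a few people has reason to fear a long list of signatures. If discipline is spread evenly, each name lowers the risk to all the others. An open letter exploits this only in part, because every newcomer must accept the list as it stands. The resulting *cascade* may stall early. Cashman (2026a) shows that a contract which holds endorsements and releases them together can *tunnel* to a much larger group.

That comparison fixes the employer's response. Suppose instead that the employer, having learned that such contracts exist, revises its rule for deciding who bears retaliation. It cannot read the contract and does not know who is easily frightened. What does it cost to keep silent everyone who was silent under the open letter? I call this *closing the tunnel*.

Measure capacity so that the employer originally has one unit, and suppose that none of the $n$ supporters is yet public. If the employer must treat all signers alike, it needs $n$ units. If it ranks them alphabetically and treats the $j$th as it would have treated the $j$th person to sign in public, it needs about $\ln n$. It can do much better with the following announcement:

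> Every employee has received a random ticket, and the tickets have been posted. If a letter appears, we will go through its signers in ticket order. The more support the earlier names demonstrate, the more leniently we will treat the next.

With a suitable measure of demonstrated support, eight units close the tunnel except with probability one in a billion, whatever the size of the firm.

*Counting versus sampling.* The alphabetical rule credits each signer with the number of signers ahead of her. The ticket rule credits her with an estimate. If a thousand signers hold tickets in the first hundredth of the range, it treats the next one as though tens of thousands had signed, which takes little capacity.

There are two difficulties. Supporters see the tickets before signing, so the letter is not a random sample. And the threat must be affordable for every letter, including one designed to exhaust it. The first difficulty disappears on considering the earliest signer who does not belong to the original cascade. Everyone ahead of her does belong to it, and the cascade's tickets *are* random. The second disappears because, after the first few signers, severe treatment requires widely spaced tickets, and the ticket range has room for only so many wide gaps.

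*Main results.* Throughout, people count equally, the benchmark is equal sharing, the opposition can commit, and supporters cannot compensate one another. Let $b$ be the size of the *vanguard*, the group already public. Theorem 2 shows that the least capacity that closes the tunnel with probability $1-\delta$, for every population fixed before the draw, is

$$
\ln\Big(1+\frac{\min\{n,\ln(1/\delta)\}}{b+1}\Big)+O(1),
$$

with an error between $-1$ and $7$. When $b$ is large relative to $\ln(b/\delta)$, the opposition needs almost nothing beyond what it already spent. The rules attaining these bounds preserve safety in numbers, and the lower bounds allow arbitrary rules.

Section III turns to an opposition that only wants to keep the coalition small. Against contracts that protect every signer in every realization, constant capacity suffices, using a rule that gives up safety in numbers. Against contracts that may choose the published coalition by lottery, that saving disappears. For a fixed vanguard, the capacity needed to keep the expected number of additional signers below $n^{1-\alpha}/2$ is $\ln\ln n+O(1)$, for each $\alpha\in(0,1)$.

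*Related literature.* The cascade, the tunnel, and the regret-free standard are taken from Cashman (2026a), who builds on Granovetter (1978) and on the account of strained enforcement in Tabarrok (1997). He notes that a changed environment can narrow the gap between cascade and tunnel, but does not ask what eliminating it costs. Cashman (2026b) studies costly signing under a given schedule of retaliation.

Ranking people to remove unwanted equilibria is the divide-and-conquer idea of Segal (2003a) and Winter (2004). The alphabetical rule is an instance of it. Its harmonic cost is also familiar from cost sharing, where safety in numbers is called cross-monotonicity (Moulin and Shenker, 2001; Roughgarden and Sundararajan, 2009). Halac, Lipnowski, and Rappoport (2021) lower the cost of ranking by keeping ranks uncertain. Here ranks are public, and randomness serves only to produce a sample.

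The closest work concerns prioritized enforcement. Lando and Shavell (2004), Kleiman and Kilmer (2009), and Sychrovský, Desai, and Loebl (2023) show how concentrated or ordered threats stretch limited capacity. Kapon, Del Carpio, and Chassang (2024) use priorities to unravel a high-delinquency equilibrium among taxpayers, and my result for large vanguards is in their spirit. Using some agents' behavior to set terms for others comes from pricing with unknown demand (Goldberg, Hartline, and Wright, 2001; Segal, 2003b). To my knowledge, this literature does not determine the capacity needed for a guarantee that holds at every profile of types. The doubly logarithmic cost, its optimality, and the separation between regret-free contracts and lotteries are the contributions here.

## I. The Model: Retaliation Rules, Capacity, and Closure

I first show how a pecking order closes a small tunnel, and then define the opposition's problem.

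### A. A Worked Example

In Cashman's example, one person is public and four recruits require two, three, five, and five public names. If one unit of retaliation is shared equally, these recruits tolerate $1/2$, $1/3$, $1/5$, and $1/5$. An open letter attracts the first two. A contract publishes all four, who together bear $4/5$.

Now rank the recruits in any order, and assign $1/2$ to the first recruit on the letter, $1/3$ to the second, $1/4$ to the third, and $1/5$ to the fourth. Suppose a letter includes either of the two cautious recruits. The earlier of those included has at most two recruits ahead of her. She bears at least $1/4$ and refuses. The opposition has closed the tunnel without learning who is cautious, but it must be prepared to spend $77/60$ instead of $4/5$.

### B. Retaliation Rules

*Primitives.* The vanguard has $b\ge0$ members, who are past deterring. The set $N$ contains $n\ge1$ recruits, and I identify a coalition with its recruits $C\subseteq N$. A *population* is a vector of tolerances $v\in[0,\infty)^N$.

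A *retaliation rule* $p$ assigns an amount $p_i(C)\ge0$ to each member $i$ of each coalition $C$. Its *capacity* is $\max_C\sum_{i\in C}p_i(C)$. The coalition *protects* $i$ if $p_i(C)\le v_i$, and it is *self-protecting* if it protects all its members. One can read $p_i(C)$ as a probability of dismissal and $v_i$ as the ratio of expressive benefit to harm. The rules I construct have $p_i(C)\le1$, but the lower bounds do not require this.

A rule is *monotone* if $p_i(C')\le p_i(C)$ whenever $i\in C\subseteq C'$. This is safety in numbers.

*The benchmark.* Equal sharing sets $p_i(C)=1/(b+|C|)$ and has capacity $n/(b+n)$. It gives Cashman's scalar model with unit masses and requirements $1/v_i$. Under this rule, add recruits one at a time for as long as someone would be protected on joining. The result is the *cascade coalition* $C^-=C^-(v)$. Call everyone else *silent*. Because the cascade has stopped,

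$$
v_i<\frac1{b+|C^-|+1}\qquad\text{for every silent } i. \tag{1}
$$

The *hidden supporters* are the silent recruits who belong to some coalition that is self-protecting under equal sharing. These terms always refer to the benchmark, even after the rule changes.

*Contracts.* A *regret-free* contract may publish any self-protecting coalition. More generally, a contract may draw the coalition from a *lottery*. The lottery is *acceptable* if

$$
\mathbb E\big[(v_i-p_i(C))\,\mathbf 1\{i\in C\}\big]\ge0\qquad\text{for every } i\in N.
$$

A self-protecting coalition is a degenerate acceptable lottery. The contract knows both $v$ and $p$, and signing is free.

Under a monotone rule, lotteries reach no one new. Each person published with positive probability is protected in some realization, and hence in the union of all realizations. That union is therefore self-protecting. This is the confinement argument of Cashman (2026a, Theorem S1).

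### C. Closure and Pecking Orders

A *policy* is a probability distribution over rules, chosen without knowledge of $v$. It has capacity at most $B$ if every rule it can draw does. The population is fixed first. The rule is then drawn and announced, and the contract moves last.

**Definition 1.** A policy *closes the tunnel with error $\delta$* if, for every population $v$, with probability at least $1-\delta$ every coalition that is self-protecting under the drawn rule lies in $C^-(v)$. Write $B^*(n,b,\delta)$ for the infimum of the capacities of such policies.

Equal treatment is an expensive way to meet this standard. If every tolerance is just below $1/(b+1)$, then $C^-$ is empty, and stopping $N$ while treating its members alike takes capacity arbitrarily close to $n/(b+1)$.

The alternative is a *pecking order*. Order the recruits, and let $C_{<i}$ be the members of $C$ ahead of $i$. Given a nonnegative function $z$ on sets of recruits, put

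$$
p_i(C)=\frac1{b+1+z(C_{<i})}. \tag{2}
$$

Person $i$ is treated as though she were joining an open letter with $z(C_{<i})$ recruits on it.

**Lemma 1 (The first silent signer).** *If $z$ is nondecreasing under inclusion, rule (2) is monotone. If also $z(C^-)\le|C^-|$, no acceptable lottery publishes a silent recruit with positive probability.*

The alphabetical rule takes $z(A)=|A|$. Its capacity is $h(n)$, where $h(k)=\sum_{j=1}^k1/(b+j)$.

**Proposition 1 (Harmonic bounds).** *For every $\delta\in[0,1)$, $B^*(n,b,\delta)\le h(n)$. If $k\le n$ and $\delta\le2^{-k}$, then $B^*(n,b,\delta)\ge h(k)$.*

An opposition that demands certainty therefore cannot improve on the alphabetical rule.

## II. The Cost of Closing the Tunnel

The lower bound in Proposition 1 charges the harmonic price for only about $\ln(1/\delta)$ signers. This section shows that a constant amount of capacity suffices for all the others together.

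### A. The Ticket Rule

Give the recruits independent uniform tickets in $[0,1]$ and order them by ticket. Ties have probability zero and are ignored. The *span* of a group is its largest ticket minus its smallest.

Fix an error $\delta\in(0,1)$, a margin $\kappa>1$, and an integer $m\ge1$. For $\ell=0,1,2,\dots$, define

$$
I(\kappa)=\ln\kappa-1+\frac1\kappa>0,\qquad m_\ell=2^\ell m,\qquad Y_\ell=\delta\,e^{m_\ell I(\kappa)}.
$$

For an integer $y\ge0$, let $m(y)=m_\ell$, where $\ell$ is the least index with $y\le Y_\ell$.

**Definition 2.** A set $A$ is *$y$-plausible* if $|A|\le y$ and every $m(y)+1$ of its members have span at least $m(y)/(\kappa y)$. Only the empty set is $0$-plausible. The *ticket rule* is (2), with $z(A)$ the least $y$ for which $A$ is $y$-plausible.

A set is $y$-plausible when it is nowhere too crowded to be part of a random group of $y$ people. Every set is $y$-plausible for large $y$, since $m(y)$ eventually exceeds its size. Subsets of a $y$-plausible set are $y$-plausible. Thus $z$ is well defined and nondecreasing, and $z(A)\ge|A|$.

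**Theorem 1 (The ticket rule).** *Suppose $Y_0\ge4$.*

*(i) (Closure.) The ticket rule is monotone. For every population, with probability at least $1-\delta$, no acceptable lottery publishes a silent recruit with positive probability.*

*(ii) (Capacity.) For every draw of distinct tickets and every nonempty coalition $C$,*

$$
\sum_{i\in C}p_i(C)\;\le\;h(m+1)+\kappa\,\frac{|C|}{b+|C|}+\frac{4m+2}{Y_0}. \tag{3}
$$

The first term in (3) pays for the signers who come before there is enough evidence to extrapolate. The second is the benchmark expenditure, multiplied by the margin. The third pays for using longer stretches of the list as the estimate grows. Taking $\delta=10^{-9}$, $\kappa=2$, and $m=152$ gives a total below $7.8$ for all $n$ and $b$.

Under the ticket rule, a person's treatment depends only on those ahead of her. Any self-protecting coalition could therefore have formed in public, with its members signing in ticket order. The contract still keeps its promise to signers, but it no longer adds anyone.

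### B. The Least Capacity

**Theorem 2 (The cost of closure).** *Let $\delta\in(0,1)$.*

*(i) (Any vanguard.) For all $n\ge1$ and $b\ge0$,*

$$
-1\;\le\;B^*(n,b,\delta)-\ln\Big(1+\frac{\min\{n,\ln(1/\delta)\}}{b+1}\Big)\;\le\;7.
$$

*(ii) (Large vanguard.) If $b\ge4$ and $\eta=\big(\ln(b/\delta)/b\big)^{1/3}\le1$, then*

$$
(1-\delta)\frac n{b+n}\;\le\;B^*(n,b,\delta)\;\le\;\frac n{b+n}+50\eta .
$$

*Both upper bounds are met by policies that use only monotone rules and exclude silent recruits from all acceptable lotteries with probability at least $1-\delta$.*

Part (i) says that, in a large population, the cost depends on the confidence the opposition wants and hardly at all on how many people it faces. The chance of a breach falls doubly exponentially in capacity.

Part (ii) applies whenever the vanguard grows and the error shrinks slowly enough, for example with $\delta=1/b$. It includes the case in which the vanguard is a fixed share of a large population. In the limit, the opposition closes the tunnel with the capacity it already had, and with no prior information about where the cascade would have stopped.

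## III. Large Breaches, and Why Lotteries Matter

Closure counts one additional name as a failure. An opposition might settle for keeping the coalition within a constant multiple of the cascade. Whether this is cheaper depends on the promise the contract makes to its signers.

*Punishing clusters.* Draw tickets as before and let $r_0=\lfloor\log_2(b+1)\rfloor$. For each integer $r\ge r_0$ with $r+3\le|C|$, let $Q_r(C)$ be the group of $r+3$ members of $C$ with the smallest span, breaking ties in a fixed way. The *cluster rule* sets

$$
p_i(C)=\max\{2^{-r}:i\in Q_r(C)\},
$$

with $p_i(C)=0$ if $i$ belongs to none of these groups.

**Theorem 3 (Containing regret-free contracts).** *The cluster rule has capacity at most $(2r_0+8)2^{-r_0}\le8$. For every population, writing $y=|C^-|$, the expected maximum size of a self-protecting coalition is at most $11y+\log_2(b+y+1)+2$.*

A large coalition must contain a tight cluster of tickets, and the cascade's members are unlikely to fill one. Some silent member is then unprotected, and one such member is enough to block a regret-free release. The capacity required even tends to zero as the vanguard grows.

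The rule is not monotone, since a newcomer can draw her neighbors into a cluster. That gives a lottery something to exploit: it can vary who lands in the cluster. The next theorem shows that no rule, however it chooses its targets, matches the cluster rule's performance once lotteries are allowed.

Say that a rule *admits a breach of size $s$* if some acceptable lottery publishes at least $s$ hidden supporters in every realization.

**Theorem 4 (Large breaches).** *Fix $b\ge0$.*

*(i) (Any capacity.) Let $B\ge1$, $k=\lfloor(b+3)e^B\rfloor$, and $n\ge52(k\ln k)^2$. For every policy with capacity at most $B$, there is a population with $|C^-|<k$ for which the drawn rule admits a breach of size $n/2$ with probability at least $e^{-4k}$.*

*(ii) (Capacity below one.) Let $0<B<1$ and $0<\varepsilon<1-B$. There is a number $y_0$ with the following property. For all sufficiently large $n$ and every policy with capacity at most $B$, there is a population with $|C^-|\le y_0$ for which the drawn rule admits a breach of size $(1-B-\varepsilon)n$ with probability at least $1-\varepsilon$.*

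*If the drawn rule is monotone, a regret-free contract achieves the breach.*

The proof shows that a rule which blocks lotteries must contain something close to a pecking order. Its threat against the person at the front persists whoever joins from well behind her. A fearless person in that position ties up capacity, and a short succession of such people ties up all of it.

**Corollary 1 (The threshold against lotteries).** *Fix $b\ge0$ and $\alpha\in(0,1)$, and let $n$ be sufficiently large. Some monotone policy with capacity at most $\ln\ln n+8$ holds the expected number of silent recruits published to at most $1/n$, for every population and every choice of acceptable lotteries. Under any policy with capacity at most $\ln\ln n-\ln\big(4(b+3)/\alpha\big)$, there is a population with $|C^-|\le\ln n$ for which acceptable lotteries publish at least $n^{1-\alpha}/2$ hidden supporters in expectation.*

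The difference between the two kinds of contract can be large. With $b=1023$, the cluster rule has capacity below $0.03$. By Theorems 3 and 4(ii), there are arbitrarily large populations in which it holds every regret-free contract to a bounded expected size, while with probability at least $0.99$ an acceptable lottery publishes at least 96 percent of the recruits.

## IV. Discussion

Joint publication keeps the opposition from seeing who signed first. It does not keep the opposition from announcing whom it will treat as first. When protection comes from diluting a fixed amount of retaliation, a random order removes the contract's advantage at a cost that stays bounded as the population grows, for any fixed chance of error.

The assumptions indicate where the contract can remain valuable. An opposition that must treat signers alike cannot use a pecking order. The sampling argument also needs tolerances to be fixed before the draw. If they could depend arbitrarily on it, each drawn rule would have to work for every population, and Proposition 1 would restore the harmonic cost. Transfers, such as a defense fund, lie outside the model, as does an opposition that cannot commit.

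For the designer of a contract, the lesson concerns the safety standard. Promising protection in every realization sacrifices no reach when retaliation is monotone. When the opposition chooses its rule, the promise lets it veto a large coalition by threatening a few members. Signers who accept a lottery deny it that option.

Several questions remain. I have not determined the additive constant in Theorem 2(i) or the best rate in part (ii). Nor do the results cover unequal masses or benchmarks in which protection depends on who signs. In those settings the opposition would have to estimate more than a single number.

## Appendix A. Supporting Lemmas

The first lemma is a standard Chernoff estimate. The other two drive Theorem 4.

**Lemma 2 (Spacing).** *Let $y,d\ge1$ be integers and let $\kappa>1$. Among $y$ independent uniform tickets, the probability that some $d+1$ have span at most $d/(\kappa y)$ is at most $ye^{-dI(\kappa)}\le y(e/\kappa)^d$.*

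**Lemma 3 (A lottery or a pecking order).** *Fix a rule with capacity at most $B$, levels $0<\theta'<\theta\le B$, an integer $s\ge1$, and an integer*

$$
w\ge\frac B\theta\ln\frac{B^2}{\theta(\theta-\theta')}. \tag{A1}
$$

*For disjoint $A,R\subseteq N$ with $|R|\ge s$, at least one of the following holds.*

*(a) There is a distribution over sets $D\subseteq R$ with $|D|\ge s$ such that $\mathbb E[(\theta-p_i(A\cup D))\mathbf 1\{i\in D\}]\ge0$ for every $i\in R$.*

*(b) The set $R$ has an enumeration $i_1,i_2,\dots$ such that $p_{i_r}(A\cup\{i_r\}\cup D)>\theta'$ whenever $D\subseteq\{i_t:t>r+w\}$ and $|D|\ge s$.*

Now fix $s$ and levels $0<\theta'_j<\theta_j\le B$ for $j=0,\dots,k-1$, and let $w$ satisfy (A1) for every pair $(\theta_j,\theta'_j)$. A *search* starts from $A=\varnothing$ and $R=N$. At a state with $|A|=j<k$ and $|R|\ge s$, apply Lemma 3 with $(\theta_j,\theta_j')$.

- If (a) holds, the search *stops at $A$*.
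- Otherwise, take an enumeration from (b), fixed in advance for that state. *Pick* some $i_r$, add her to $A$, and delete $i_1,\dots,i_{r+w}$ from $R$.

**Lemma 4 (Exhaustion).** *If $\sum_{j<k}\theta'_j\ge B$, no search makes $k$ picks and ends with $|R|\ge s$.*

## Appendix B. Proofs

**Proof of Lemma 1.** Enlarging $C$ enlarges $C_{<i}$, which gives monotonicity. Suppose a lottery publishes some silent recruit with positive probability, and let $i$ be the earliest such recruit in the order. In every realization containing her, $C_{<i}\subseteq C^-$, so $z(C_{<i})\le|C^-|$. By (1) and (2), $p_i(C)>v_i$ in all these realizations. The lottery is not acceptable. ∎

**Proof of Proposition 1.** The upper bound is Lemma 1 with $z(A)=|A|$.

For the lower bound, suppose a policy with capacity $B<h(k)$ closes the tunnel with error $\delta\le2^{-k}$. Put $c=B/h(k)<1$ and fix a set $C$ of $k$ recruits. For each proper subset $M$ of $C$, let population $v^M$ have tolerance $\max\{B,1\}$ on $M$ and $c/(b+|M|+1)$ elsewhere. Then $C^-(v^M)=M$.

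Take any rule with capacity at most $B$, and sort the amounts it assigns in $C$ as $p_{(1)}\ge\dots\ge p_{(k)}$. Their sum is at most $c\,h(k)$, so $p_{(j)}\le c/(b+j)$ for some $j$. Let $M$ consist of the first $j-1$ people in this ranking. Then $C$ is self-protecting for $v^M$ and is not contained in $M$.

Every drawn rule thus fails for one of $2^k-1$ fixed populations. Hence $1\le(2^k-1)\delta<1$, a contradiction. ∎

**Proof of Lemma 2.** If $y\le d$, there is no such group. Otherwise let $U_{(1)}<\dots<U_{(y)}$ be the ordered tickets and put $\sigma=d/(\kappa y)<1$. Uniform spacings are exchangeable, so each $U_{(a+d)}-U_{(a)}$ has the distribution of $U_{(d)}$. For $Z\sim\operatorname{Bin}(y,\sigma)$,

$$
\Pr(U_{(d)}\le\sigma)=\Pr(Z\ge d)\le\kappa^{-d}\,\mathbb E[\kappa^Z]\le\kappa^{-d}e^{y\sigma(\kappa-1)}=e^{-dI(\kappa)}.
$$

Sum over the fewer than $y$ values of $a$. The last inequality in the lemma follows from $I(\kappa)\ge\ln\kappa-1$. ∎

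**Proof of Theorem 1.** (i) The set $C^-$ does not depend on the tickets. Let $y=|C^-|$. If $y=0$, then $z(C^-)=0$. If $y\ge1$, Lemma 2 shows that $C^-$ fails to be $y$-plausible with probability at most $ye^{-m(y)I(\kappa)}$. This is at most $\delta$ by the definition of $m(y)$. Outside that event $z(C^-)\le y$, and Lemma 1 applies.

(ii) Number the members of $C$ by their tickets $t_1<t_2<\cdots$, and put $z_j=z(\{1,\dots,j-1\})$. This sequence is nondecreasing, with $z_1=0$ and $z_j\ge j-1$. Let *block $\ell$* consist of the members with $m(z_j)=m_\ell$. Each block is a run of consecutive members, and block $0$ comes first. Call the first $m_\ell+1$ members of block $\ell$ its *opening* members, or all of them if there are fewer. Call the rest *ordinary*.

*Claim 1 (opening members).* Those in block $0$ bear at most $h(m+1)$ in total, because $z_j\ge j-1$.

For $\ell\ge1$, we have $Y_\ell=Y_{\ell-1}^2/\delta$, so $Y_0\ge4$ implies $Y_\ell\ge4Y_{\ell-1}$. A member of block $\ell\ge1$ therefore has $z_j>Y_{\ell-1}\ge4^{\ell-1}Y_0$. The block has at most $m_\ell+1\le2^{\ell-1}(2m+1)$ opening members. The opening members of all later blocks thus bear at most

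$$
\sum_{\ell\ge1}\frac{2^{\ell-1}(2m+1)}{4^{\ell-1}Y_0}=\frac{4m+2}{Y_0}.
$$

*Claim 2 (ordinary members).* Let $j$ be ordinary in block $\ell$. The $m_\ell+1$ members immediately before her belong to the same block. They are part of a $z_j$-plausible set, so

$$
\frac1{z_j}\le\frac{\kappa}{m_\ell}\,\big(t_{j-1}-t_{j-1-m_\ell}\big).
$$

Each gap between consecutive tickets of block $\ell$ appears in at most $m_\ell$ of these differences, and in none from another block. The gaps have total length at most one. Hence $\sum_{j\text{ ordinary}}1/z_j\le\kappa$.

Put $x_j=1/z_j$ for ordinary members and $x_j=0$ for opening members. The function $\phi(x)=x/(1+bx)$ is increasing and concave on $[0,\infty)$, and an ordinary member bears at most $\phi(x_j)$. By Jensen's inequality, the ordinary members together bear at most

$$
|C|\,\phi\Big(\frac\kappa{|C|}\Big)=\frac{\kappa|C|}{|C|+\kappa b}\le\frac{\kappa|C|}{b+|C|}.
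$$

Adding the two claims gives (3). ∎

**Proof of Theorem 2.** (i) Put $L=\ln(1/\delta)$ and $x=\min\{n,L\}$. Comparison with an integral gives, for every integer $k\ge0$,

$$
h(k)\ge\ln\Big(1+\frac k{b+1}\Big),\qquad h(k+1)\le1+\ln\Big(1+\frac k{b+1}\Big). \tag{B1}
$$

For the lower bound, take $k=\lfloor x\rfloor$. Then $k\le n$ and $\delta\le2^{-k}$. Since $b+1+x\le2(b+1+k)$, Proposition 1 and (B1) give $B^*\ge\ln(1+x/(b+1))-\ln2$.

If $n\le L$, the alphabetical rule and (B1) give the upper bound. Otherwise use the ticket rule with $\kappa=2$ and $m=\lceil6L\rceil+30$. Here $I(2)>1/6+0.026$ and $L\le m/6-5$. Using $e^u\ge eu$,

$$
Y_0\ge e^{5+0.026m}\ge0.026\,e^6m\ge10m.
$$

Thus $Y_0\ge4$, and the last term of (3) is at most $1/2$. Because $m\le6L+31$, we also have $1+m/(b+1)\le32\,(1+L/(b+1))$. By (3) and (B1), the capacity is at most

$$
\ln\Big(1+\frac L{b+1}\Big)+\ln32+1+2+\frac12,
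$$

and the constants sum to less than $7$.

(ii) For the upper bound, take $\kappa=1+\eta\le2$ and $m=\lceil8\eta b\rceil$. Then

$$
I(\kappa)=\int_1^\kappa\frac{u-1}{u^2}\,du\ge\frac{\eta^2}8,
$$

so $mI(\kappa)\ge\eta^3b=\ln(b/\delta)$ and $Y_0\ge b\ge4$. Also $h(m+1)\le(m+1)/b$. By (3), the capacity exceeds $n/(b+n)$ by at most

$$
\eta+\frac{5m+3}b\le41\eta+\frac8b\le49\eta,
$$

where the last step uses $1/b\le\eta^3\le\eta$.

For the lower bound, let a policy with capacity $B$ close the tunnel with error $\delta$, and fix $c\in(0,1)$. For each recruit $j$, consider the population with $v_j=c/(b+n)$ and all other tolerances $\max\{B,1\}$. Its cascade is $N\setminus\{j\}$. So $N$ must fail to be self-protecting with probability at least $1-\delta$, which requires $p_j(N)>c/(b+n)$. Therefore

$$
B\ge\sum_j\mathbb E[p_j(N)]\ge(1-\delta)\frac{cn}{b+n}.
$$

Let $c\to1$. The theorem's final sentence follows from Lemma 1 and Theorem 1(i). ∎

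**Proof of Theorem 3.** The capacity is at most $\sum_{r\ge r_0}(r+3)2^{-r}=(2r_0+8)2^{-r_0}\le8$.

Put $r=\lfloor\log_2(b+y+1)\rfloor\ge r_0$ and $d=r+2$. Let $C$ be a self-protecting coalition of maximum size $X$, and suppose $X>d$. Every member of $Q_r(C)$ bears at least $2^{-r}\ge1/(b+y+1)$. By (1), $Q_r(C)\subseteq C^-$. In particular, $y=0$ forces $X\le d$, so assume $y\ge1$.

The coalition has $X-d$ runs of $d+1$ consecutive tickets, and each gap lies in at most $d$ of them. Hence $Q_r(C)$ has span at most $d/(X-d)$. For $x\ge2ey$, apply Lemma 2 to the tickets of $C^-$ with $\kappa=x/y$. Since $y\le2^d$ and $d\ge2$,

$$
\Pr(X-d\ge x)\le y\Big(\frac{ey}x\Big)^d\le\Big(\frac{2ey}x\Big)^d\le\Big(\frac{2ey}x\Big)^2.
$$

Integrating gives $\mathbb E[X]\le d+2ey+2ey\le d+11y$. ∎

**Proof of Lemma 3.** Suppose (a) fails. Consider the finite zero-sum game in which the maximizer chooses $D\subseteq R$ with $|D|\ge s$, the minimizer chooses $i\in R$, and the payoff is $(\theta-p_i(A\cup D))\mathbf 1\{i\in D\}$. Its value is negative. The minimax theorem supplies weights $\lambda(i)\ge0$ such that

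$$
\sum_{i\in D}\lambda(i)\big(p_i(A\cup D)-\theta\big)>0\qquad\text{for all }D\subseteq R\text{ with }|D|\ge s. \tag{B2}
$$

Enumerate $R$ by decreasing weight. Write $\lambda_r=\lambda(i_r)$ and $T_r=\sum_{t\ge r}\lambda_t$.

*Claim 1 (the weights decay geometrically).* For $r\le|R|-s+1$, apply (B2) to $\{i_t:t\ge r\}$. Its members bear at most $B$ in total, so $\theta T_r<B\lambda_r$. Consequently $\lambda_r>0$ and

$$
T_{r+1}=T_r-\lambda_r\le(1-\theta/B)\,T_r.
$$

*Claim 2 (the person in front bears the threat).* Take $r$ and $D$ as in (b). Then $r+w\le|R|-s$, so Claim 1 applies at $r,\dots,r+w$. By (A1), every weight in $D$ is at most

$$
T_{r+w}\le e^{-\theta w/B}\,T_r\le\frac B\theta e^{-\theta w/B}\lambda_r\le\frac{\theta-\theta'}B\,\lambda_r.
$$

Apply (B2) to $\{i_r\}\cup D$. The members of $D$ bear at most $B$ in total, so

$$
0<\lambda_r\big(p_{i_r}(A\cup\{i_r\}\cup D)-\theta\big)+(\theta-\theta')\lambda_r.
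$$

Dividing by $\lambda_r$ gives (b). ∎

**Proof of Lemma 4.** Suppose such a search exists, and let $C$ be the union of its final sets $A$ and $R$. Consider the pick $i$ made when the set of earlier picks was $A_j$, with $|A_j|=j$. Then $C=A_j\cup\{i\}\cup D$, where $D$ consists of the later picks and the final $R$.

This set $D$ has at least $s$ members. All of them survived the deletion that accompanied the pick of $i$. Lemma 3(b) gives $p_i(C)>\theta'_j$. Summing over the $k$ picks gives a total greater than $B$ in the single coalition $C$, a contradiction. ∎

**Proof of Theorem 4.** (i) Put

$$
\theta_j=\frac1{b+j+2},\qquad\theta'_j=\frac1{b+j+3},\qquad s=\lceil n/2\rceil,\qquad w=\lceil12k(\ln k)^2\rceil .
$$

*Claim 1 (the search is well defined).* We have $k\ge8$, $B\le\ln k$, and $b+k+2\le2k$. For $j<k$, it follows that $\theta_j\ge1/(2k)$ and $\theta_j-\theta'_j\ge1/(2k)^2$. The right side of (A1) is therefore at most $2k\ln k\cdot\ln(8k^5)\le w$. Also,

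$$
\sum_{j<k}\theta'_j\ge\ln\frac{b+k+3}{b+3}\ge B.
$$

Fix a rule and let $g=\lceil n/(4k)\rceil$. Run the search, choosing each pick uniformly from the first $g$ positions. Altogether $k$ picks would delete at most $k(g+w)\le n/4+k(w+1)$ people. This is at most $n/2$, because $k(w+1)\le13(k\ln k)^2\le n/4$. So $|R|\ge s$ throughout. By Lemma 4, the search always stops at some $A$ with $|A|<k$.

*Claim 2 (stopping produces a breach).* For $|A|<k$, let population $v^A$ have tolerance $B$ on $A$ and $\theta_{|A|}$ elsewhere. Its cascade is $A$. All other recruits are hidden supporters, since $n\ge|A|+2$ makes $N$ self-protecting under equal sharing.

If the search stops at $A$, publish $A\cup D$ with $D$ drawn as in Lemma 3(a). Members of $A$ never bear more than $B$, so this lottery is acceptable for $v^A$. It is a breach of size $n/2$.

*Claim 3 (counting).* At most one sequence of picks stops at a given $A$. Indeed, everyone ahead of a pick is deleted, so each pick must be the earliest remaining member of $A$ in the current enumeration. The search therefore stops at $A$ with probability at most $g^{-|A|}$.

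Let $E_A$ be the event that the drawn rule admits a breach of size $n/2$ for $v^A$. By Claims 1 and 2, every rule satisfies $1\le\sum_{|A|<k}g^{-|A|}\mathbf 1\{E_A\}$. Taking expectations over the policy,

$$
1\le\Big(1+\frac1g\Big)^n\max_{|A|<k}\Pr(E_A)\le e^{4k}\max_{|A|<k}\Pr(E_A).
$$

This proves (i).

(ii) Put $\tau=B+\varepsilon/2$ and choose $\gamma\in(0,1)$ with $\tau\gamma^2>B$. For a large integer $y$, use the constant levels $\theta=1/(b+y+2)\le B$ and $\theta'=\gamma\theta$. Let $k=\lceil B/\theta'\rceil$, and take $w$ satisfying (A1). None of these numbers depends on $n$. Put $T=\lceil\tau n\rceil$ and $s=n-T-kw$. For large $n$, $s-y\ge(1-B-\varepsilon)n$.

Let a random set $M$ contain each recruit independently with probability $q=\gamma y/n$, independently of the rule. Fix the rule and run the search as follows. At each stage, inspect people in the order of the enumeration and pick the first who belongs to $M$. Abandon the search if it would need more than $T$ inspections in total. Then $|R|\ge s$ throughout, so Lemma 4 rules out $k$ picks. The search either stops at some $A\subseteq M$ or is abandoned.

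No one is inspected twice. Abandonment therefore has probability at most $\Pr(\operatorname{Bin}(T,q)<k)$. This binomial has mean at least $\tau\gamma y$, while $k/y\to B/\gamma<\tau\gamma$. By Chebyshev's inequality, the probability is $O(1/y)$ uniformly in $n$. So is $\Pr(|M|>y)$, since $|M|$ is binomial with mean $\gamma y$. Fix $y=y_0$ so that these two probabilities sum to at most $\varepsilon$.

Suppose neither event occurs. Give tolerance $1$ to members of $M$ and $\theta$ to everyone else. The cascade is $M$, and for large $n$ everyone else is a hidden supporter. The lottery from Lemma 3(a) is acceptable, because members of $A$ tolerate more than $B$ and everyone tolerates at least $\theta$. It always publishes at least $s-y_0$ hidden supporters.

For every rule, then, with probability at least $1-\varepsilon$ over $M$, we have both $|M|\le y_0$ and a breach of the required size. Averaging over the policy and exchanging the two expectations yields one fixed $M$ with the stated property.

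Finally, if the rule is monotone, the union of the lottery's realizations is self-protecting, as shown in Section I.B. ∎

**Proof of Corollary 1.** For the first statement, use the policy of Theorem 2(i) with $\delta=n^{-2}$. Its capacity is at most $\ln(1+2\ln n)+7\le\ln\ln n+8$ for large $n$. It fails with probability at most $n^{-2}$, and a failure publishes at most $n$ people.

For the second, apply Theorem 4(i) with $B=\ln\ln n-\ln(4(b+3)/\alpha)$. Then $4k\le\alpha\ln n$, and the theorem's conditions hold for large $n$. A breach of size $n/2$ has probability at least $n^{-\alpha}$. ∎
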